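# Search-Tree ADMM: Optimal One-Pass Proximal Functions for Parallel MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the choice of proximal function in MAP inference by tree decomposition. Bethe-ADMM uses the Bethe entropy, which reduces each subproblem to one pass of dynamic programming but makes the error bound grow polynomially with the tree size. We ask which one-pass proximal function is best. Allowing any adaptive variable order and any smoothing of each maximization, we show that the optimum is given by an optimal search tree, with each variable eliminated at a temperature equal to the weight of its subtree. For a fixed number of labels, the resulting ADMM solves the LP relaxation to error $O(R\sqrt{\log s}/T)$ in $T$ linear-time iterations of polylogarithmic depth. Here $R$ is the total strength of the edges outside a spanning tree, $s$ is the number of their endpoints, and the potentials on the tree are arbitrary. In contrast, black-box methods that average $T$ finite-precision sum-product outputs have worst-case error $\Omega(R/\sqrt T)$ on instances where our error is $O(R\sqrt{\log T}/T)$.

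## 1 Introduction

The linear programming (LP) relaxation of *maximum a posteriori* (MAP) inference is often solved by covering the graph with trees and driving the trees to agreement. Large trees need few agreement constraints. However, the alternating direction method of multipliers (ADMM) then has to solve a quadratic program on each tree, which takes an inner loop. Fu, Wang and Banerjee [9] removed this loop by linearizing the quadratic penalty and adding the Bregman divergence of the Bethe entropy. Each tree update of their Bethe-ADMM is one run of sum-product.

This substitution has a price. The analysis needs a proximal function that curves at least as much as the penalty it replaces. Once the function is scaled to do so, its *range* (maximum minus minimum) enters the error bound. On a tree with $n$ nodes, the quadratic penalty has range $O(n)$, whereas the best admissible multiple of the Bethe entropy has range of order $n^2$. We ask how much of this loss is forced by solving the subproblem in one pass.

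The forced loss turns out to be the average depth of an optimal *search tree* on the given tree, which is $O(\log n)$. For a fixed number of labels, the picture is as follows.

| Proximal function | Range | Tree update |
|---|---|---|
| Quadratic | $\Theta(n)$ | iterative |
| Bethe entropy, best multiple | $\Theta(n^2)$ | one pass |
| Search-tree entropy (this paper) | $O(n\log n)$ | one pass |
| Any one-pass function on a path | $\Omega(n\log n)$ | one pass |

We prove three results. First, the new entropy gives a single-loop ADMM whose proximal parameter does not grow with the trees (Theorem 1). For a spanning tree plus single edges, its error is $O(R\sqrt{\log s}/T)$ for a fixed number of labels (Corollary 1). For earlier methods with one-pass tree updates, the standard analyses give $O(R/\sqrt T)$ or $O(R\sqrt n/T)$. Second, we determine the least possible range on every tree, exactly for entropic curvature and up to a factor $O(\log k)$ for Euclidean curvature with $k$ labels (Theorem 2). Third, we prove an oracle lower bound, which shows that no tuning of black-box sum-product achieves our rate in general (Theorem 3).

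Section 2 gives definitions and earlier work. Section 3 presents the algorithm and its convergence. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Background and Related Work

### 2.1 Problem Definition

Let $G=(V,E)$ be the graph of a pairwise Markov random field (MRF) with at most $k\ge2$ labels per node. A *component* $a$ is a node or an edge, and has costs $\theta_a(x_a)\in\mathbb R\cup\{+\infty\}$. We use $0\cdot\infty=0$. With $L(G)$ the polytope of locally consistent node and edge distributions, the relaxation is
$$\mathrm{LP}=\min_{\mu\in L(G)}\langle\theta,\mu\rangle ,$$
and we assume that its value is finite.

Fix a tree $\tau$ with $n$ nodes. For a joint distribution $Q$ of its variables, not necessarily Markov, let $m(Q)$ be the vector of node and edge marginals. These vectors make up $L(\tau)$. Given weights $c_a\ge0$ with sum $W$, define
$$\Omega_2(m)=\sum_a c_a\|m_a\|_2^2,\qquad \Omega_{\rm KL}(m)=-\sum_a c_aH(m_a),$$
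where $H$ is the Shannon entropy. A function $\phi$ *dominates* $\Omega$ if $\phi-\Omega$ is convex on $L(\tau)$. For differentiable functions, this says that the Bregman divergence of $\phi$ is at least that of $\Omega$. Since $\|p-q\|_\infty\le\frac12\|p-q\|_1$ for distributions $p,q$, Pinsker's inequality gives
$$KL(p\|q)\ge\tfrac12\|p-q\|_1^2\ge\|p-q\|_2^2 .\tag{1}$$
Thus $\Omega_{\rm KL}$ dominates $\Omega_2$. In these terms, Lemma 1 of [9] says that $-2(2n-1)^2H_{\rm Bethe}$ dominates $\Omega_2$ for unit weights.

We now formalize "one pass". A *branching rule* starts from the empty assignment. At each incomplete assignment $\sigma$ that it reaches, it selects an unassigned node $v(\sigma)$ and branches on its label. Attach to each such $\sigma$ a continuous concave function $h_\sigma$ on the simplex. For scores $\eta$, put $F_x=\sum_a\eta_a(x_a)$ at complete assignments and
$$F_\sigma=\max_p\Big\{\sum_jp_jF_{\sigma j}+h_\sigma(p)\Big\}.$$
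By backward induction, $F_\emptyset=\max_{m\in L(\tau)}\{\langle\eta,m\rangle-\phi(m)\}$, where
$$\phi(m)=-\max_{Q:\,m(Q)=m}\mathcal H(Q),\qquad 
\mathcal H(Q)=\sum_\sigma Q(\sigma)\,h_\sigma\big(Q(X_{v(\sigma)}=\cdot\mid\sigma)\big).\tag{2}$$
We call any such $\phi$ a *one-pass function*. The class contains variable elimination in any order, with any smoothed maximum at each step, regardless of running time. Taking every $h_\sigma=H$ gives $-H_{\rm Bethe}$.

### 2.2 Proximal Functions and MAP Algorithms on Trees

The Bethe entropy has strong concavity modulus of order $1/n$, by the covariance bounds used in [25]. London et al. [19] obtain a constant modulus under a contraction condition on the potentials. They also obtain one for counting-number entropies, which require iterative optimization.

Subgradient dual decomposition [14] has rate $O(1/\sqrt T)$. Entropic smoothing [13, 23] and Bregman ADMM [26] have rate $O(1/T)$, but with tree subproblems they inherit the $1/n$ modulus. Edge-based methods [17, 20, 22] avoid it, but their bounds involve all edges, including those of the spanning tree. Exact ADMM avoids it with an inner loop, which can be accelerated by interior point methods for small treewidth [5].

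Our construction uses several known tools. Elimination with unequal temperatures, and its duality with weighted conditional entropies, comes from work on partition function bounds [10, 18]. Mensch and Blondel [21] smooth each maximization of a dynamic program. Weights that grow with the subtree are used in dilated regularizers for games [7, 11], where the game dictates the order of decisions. Kumabe and Yoshida [16] stabilize dynamic programs by divide and conquer with softly chosen pivots. Search trees on trees with small boundaries are studied in [1, 2]. What we add is the choice of order and temperatures that is optimal for curvature, the proof of its optimality, and the resulting rates.

## 3 Algorithm and Analysis

### 3.1 Search-Tree Entropy

A *search tree* $S$ on $\tau$ is built by choosing a root $v$ and attaching search trees on the connected pieces of $\tau-v$. Let $B_v$ and $A_v$ be the descendants and the ancestors of $v$ in $S$, both including $v$. Let $\partial_v$ be the set of nodes outside $B_v$ that are adjacent to it in $\tau$. These are ancestors of $v$, and $\partial_u\subseteq\partial_v\cup\{v\}$ for each child $u$ of $v$.

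One endpoint of each edge of $\tau$ is an ancestor of the other. Hence each component $a$ has a deepest node $\mathrm{low}(a)$, and $A_a:=A_{\mathrm{low}(a)}$ contains the nodes of $a$. We call $|A_a|$ the *depth* of $a$. Write $c(B)$ for the total weight of the components that meet $B$, and set $w_v=c(B_v)$. Since $a$ meets $B_v$ exactly when $v\in A_a$,
$$\mathrm{cost}(S):=\sum_ac_a|A_a|=\sum_vw_v .$$

The *search-tree entropy* replaces the entropy of each component by that of its search path:
$$H_S(Q)=\sum_ac_aH_Q(X_{A_a})=\sum_vw_vH_Q(X_v\mid X_{A_v\setminus v}),\qquad
\phi_S(m)=-\max_{m(Q)=m}H_S(Q).$$
The second expression follows from the chain rule. Note that $-\mathrm{cost}(S)\log k\le\phi_S\le0$.

Given scores $\eta$, we compute from the leaves of $S$ upward
$$\begin{aligned}
U_v(x_v,x_{\partial_v})&=\sum_{a:\,\mathrm{low}(a)=v}\eta_a(x_a)+\sum_{u\text{ child of }v}M_u(x_{\partial_u}),\\
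M_v(x_{\partial_v})&=w_v\log\sum_{x_v}e^{U_v/w_v},\qquad P_v(x_v\mid x_{\partial_v})=e^{(U_v-M_v)/w_v}.
\end{aligned}\tag{3}$$
If $w_v=0$, then $M_v=\max_{x_v}U_v$ and $P_v$ is uniform on the maximizers. Let $F(\eta)=M_{\rm root}$, $P=\prod_vP_v$ and $m(\eta)=m(P)$. A downward sweep computes the law of each $(X_v,X_{\partial_v})$, and hence $m(\eta)$.

Scores may equal $-\infty$, provided some configuration has finite score. All $U_v$ and $M_v$ are finite on such configurations, and $P$ is supported on them.

**Lemma 1** *For $m\in L(\tau)$ with $\langle\eta,m\rangle$ finite, let $d(m\|\eta)=\phi_S(m)+F(\eta)-\langle\eta,m\rangle$. Then $d(m(\eta)\|\eta)=0$ and*
$$d(m\|\eta)\ge\sum_ac_aKL\big(m_a\|m_a(\eta)\big)\ge\sum_ac_a\|m_a-m_a(\eta)\|_2^2 .$$

*Proof:* The messages telescope, giving $\sum_v(M_v-U_v)=F(\eta)-\sum_a\eta_a(x_a)$. So for any $Q$ with $m(Q)=m$,
$$F(\eta)-\langle\eta,m\rangle-H_S(Q)=\sum_v\mathbb E_Q\big[M_v-U_v+w_v\log Q(X_v\mid X_{A_v\setminus v})\big].\tag{4}$$
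A term with $w_v=0$ is nonnegative. A term with $w_v>0$ equals $w_v\kappa_v$, where $\kappa_v=\mathbb E_Q\log\big(Q(X_v\mid X_{A_v\setminus v})/P_v\big)$. The set $A_a$ is closed under taking ancestors, so the marginal of $P$ on it is $\prod_{v\in A_a}P_v$. By the chain rule and data processing, (4) is at least
$$\sum_{a:\,c_a>0}c_a\sum_{v\in A_a}\kappa_v=\sum_ac_aKL(Q_{A_a}\|P_{A_a})\ge\sum_ac_aKL(Q_a\|P_a).$$
Minimizing over $Q$ and using (1) proves the inequalities. For $Q=P$, every term of (4) vanishes. ■

Thus $m(\eta)$ maximizes $\langle\eta,m\rangle-\phi_S(m)$, and $d$ is a Bregman divergence of $\phi_S$. We next need a shallow search tree with small tables. The following is a weighted form of a standard centroid construction; compare [1, 2].

**Lemma 2** *For any set $V'$ of $s\ge1$ nodes of $\tau$, there is a search tree with $|\partial_v|\le2$ for all $v$, in which all nodes have depth at most $2\log_2n+4$ and the nodes of $V'$ have depth at most $2\log_2s+4$.*

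*Proof:* Give node $v$ the mass $\pi(v)=\frac1{2n}+\frac{\mathbf 1[v\in V']}{2s}$. Let $B$ be a connected piece with at most two outside neighbors. Let $g$ be a centroid of $B$, so that each piece of $B-g$ has mass at most $\pi(B)/2$. If $B$ has at most one outside neighbor, choose $g$ as its root. Otherwise choose the node closest to $g$ on the path between the two outside neighbors. This node lies in $B$ and separates them, so every new piece again has at most two outside neighbors.

A new piece that avoids $g$ has mass at most $\pi(B)/2$. A new piece that contains $g$ has only one outside neighbor, and is split at its own centroid in the next step. The mass therefore halves every two levels, so $v$ has depth at most $2\log_2(1/\pi(v))+2$. ■

With this search tree, the two sweeps take $O(nk^3)$ operations and have parallel depth $O(\log n\log(nk))$. If $\tau$ is already shallow, like the binary trees in the experiments of [9], we can take $S$ to be $\tau$ itself with a root. The cost is then $O(nk^2)$, as for sum-product.

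### 3.2 Search-Tree ADMM

Let $\mathbb T$ be a family of trees covering $G$, with costs split as $\theta_a=\sum_\tau\theta_{\tau,a}$. A component is *shared* if it lies in several trees. Choose weights $c_{\tau,a}>0$ for the copies of shared components, and put $c_{\tau,a}=0$ otherwise. Fix a search tree on each $\tau$.

We start from $\eta^0=\lambda^0=0$, so that $m^0_\tau=m(0)$ is uniform, and we take $\mu^0$ uniform. One iteration is
$$\eta^{t+1}_{\tau,a}=\eta^t_{\tau,a}-\tfrac1\alpha\big(\theta_{\tau,a}+\lambda^t_{\tau,a}+\beta c_{\tau,a}(m^t_{\tau,a}-\mu^t_a)\big),\qquad m^{t+1}_\tau=m(\eta^{t+1}_\tau),\tag{5}$$
$$\mu_a^{t+1}=\frac{\sum_\tau c_{\tau,a}m^{t+1}_{\tau,a}}{\sum_\tau c_{\tau,a}},\qquad
\lambda^{t+1}_{\tau,a}=\lambda^t_{\tau,a}+\beta c_{\tau,a}(m^{t+1}_{\tau,a}-\mu^{t+1}_a),\tag{6}$$
where (6) applies to shared components only. This is Bethe-ADMM with weighted penalties and with (3) in place of sum-product. All trees are updated in parallel.

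### 3.3 Convergence

Given Lemma 1, the proof follows the telescoping arguments of [4, 9, 26]. Here $W=\sum_{\tau,a}c_{\tau,a}$, and bars denote averages over $t=1,\dots,T$.

**Theorem 1** *Suppose that every shared component has at most $K$ entries and depth at most $\ell$ in each search tree. If $\alpha\ge\beta/2>0$, then for every $\rho\ge0$,*
$$\sum_\tau\langle\theta_\tau,\bar m_\tau\rangle-\mathrm{LP}+\rho\sum_{\tau,a}c_{\tau,a}\|\bar m_{\tau,a}-\bar\mu_a\|_1\le\frac WT\Big(\alpha\ell\log k+\frac{\rho^2K}{2\beta}\Big).$$

*Proof:* Stack the vectors of all trees, and let $m^*$ consist of the restrictions of an LP optimum. On shared components, let $\langle\cdot,\cdot\rangle_c$ be the $c$-weighted inner product, and put $g^t=m^t-\mu^t$ and $z^t=\lambda^t/c$. By (6), $g^t$ is the $c$-orthogonal projection of $m^t$ onto the orthogonal complement of the vectors whose copies agree. Since $z^{t+1}=z^t+\beta g^{t+1}$, the vector $z^t$ lies in the same subspace. Hence (5) gives
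$$\alpha\langle\eta^t-\eta^{t+1},m^{t+1}-m^*\rangle=\langle\theta,m^{t+1}-m^*\rangle+\langle z^t+\beta g^t,g^{t+1}\rangle_c .\tag{7}$$
Both $m^{t+1}$ and $m^*$ vanish wherever the cost is infinite, so all terms are finite.

Let $d_t=\sum_\tau d(m^*_\tau\|\eta^t_\tau)\ge0$. Because $d(m_\tau^{t+1}\|\eta_\tau^{t+1})=0$, expanding the definition of $d$ yields
$$\langle\eta^t-\eta^{t+1},m^{t+1}-m^*\rangle=d_t-d_{t+1}-\sum_\tau d(m^{t+1}_\tau\|\eta^t_\tau).$$
By Lemma 1, the last sum is at least $\|m^{t+1}-m^t\|_c^2\ge\|g^{t+1}-g^t\|_c^2$. Substituting in (7), using $\alpha\ge\beta/2$ and dropping $\frac\beta2\|g^t\|_c^2$, we obtain
$$\langle\theta,m^{t+1}-m^*\rangle+\langle z^t,g^{t+1}\rangle_c+\tfrac\beta2\|g^{t+1}\|_c^2\le\alpha(d_t-d_{t+1}).$$
For any $z$,
$$\langle z^t-z,g^{t+1}\rangle_c+\tfrac\beta2\|g^{t+1}\|_c^2=\tfrac1{2\beta}\big(\|z^{t+1}-z\|_c^2-\|z^t-z\|_c^2\big).$$
Summing over $t=0,\dots,T-1$ gives
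$$T\big(\langle\theta,\bar m-m^*\rangle+\langle z,\bar g\rangle_c\big)\le\alpha d_0+\|z\|_c^2/(2\beta).$$
On each tree, $\phi_S\le0$ and $F(0)\le\mathrm{cost}(S)\log k$, so $d_0\le W\ell\log k$. Finally take $z=\rho\,\mathrm{sign}(\bar g)$, for which $\|z\|_c^2\le\rho^2KW$. ■

We now convert this bound into one for an exactly feasible point. Let $\tau_0$ be a spanning tree of a connected graph $G$. For $e\notin\tau_0$, assume that $r_e=\max\theta_e-\min\theta_e$ is finite, and put $R=\sum_{e\notin\tau_0}r_e$. Let $s$ be the number of endpoints of these edges, and let each endpoint have at most $K\le k$ labels. By Lemma 2, we may take $\ell=2\log_2s+4$.

**Corollary 1** *With $\beta=2\alpha=\frac12\sqrt{K/(\ell\log k)}$, $T$ iterations yield $\hat\mu\in L(G)$ such that*
$$\langle\theta,\hat\mu\rangle-\mathrm{LP}\le\frac{2R\sqrt{K\ell\log k}}{T}.$$
*Each iteration takes $O(|V|k^3+|E|k^2)$ operations and has polylogarithmic depth. The node costs and the costs on $\tau_0$ are arbitrary, and may include hard constraints.*

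*Proof:* Edges outside $\tau_0$ with $r_e=0$ can be set aside and given product marginals at the end. Decompose the rest into $\tau_0$ and single edges, with all node costs in $\tau_0$. Put $c_{e,u}=r_e$ for $u\in e$, and $c_{\tau_0,u}=\sum_{e\notin\tau_0,\,e\ni u}r_e$. Then $W=4R$, and for $\rho=\frac12$ the right side of Theorem 1 is the claimed bound.

Let $\hat\mu=\bar m_{\tau_0}$ on $\tau_0$. For $e\notin\tau_0$, draw a pair of labels from $\bar m_e$. Pass the label of each endpoint $u$ through a maximal coupling of $\bar m_{e,u}$ with $\bar m_{\tau_0,u}$, and let $\hat\mu_e$ be the resulting law. Then $\hat\mu\in L(G)$, and the cost has increased by at most
$$\sum_{e\notin\tau_0}\sum_{u\in e}\tfrac{r_e}2\|\bar m_{e,u}-\bar m_{\tau_0,u}\|_1\le\tfrac12\sum_{\tau,u}c_{\tau,u}\|\bar m_{\tau,u}-\bar\mu_u\|_1 .$$
This is the penalty term in Theorem 1. ■

A maximum-weight spanning tree for the edge ranges minimizes $R$.

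### 3.4 Extension to Online Prediction

The entropic bound in Lemma 1 has a further use. In round $t$, a learner labels $\tau$ and then suffers the loss $\sum_af^t_a(x_a)$, where $f^t_a(x_a)\in[0,1]$. Take unit weights, and sample from the distribution $P$ of (3) with $\eta^t=-\gamma\sum_{r<t}f^r$. For $m^t=m(\eta^t)$, Lemma 1 and the Gibbs variational inequality give
$$\begin{aligned}F(\eta^t)-F(\eta^{t+1})&\ge\sum_a\big[\gamma\langle f_a^t,m_a^{t+1}\rangle+KL(m_a^{t+1}\|m_a^t)\big]\\&\ge-\sum_a\log\langle m_a^t,e^{-\gamma f^t_a}\rangle\ge(1-e^{-\gamma})\langle f^t,m^t\rangle .\end{aligned}$$
If the best fixed labeling has total loss $L^*$, the final value of $F$ is at least $-\gamma L^*$. The expected total loss is therefore at most $(\gamma L^*+D)/(1-e^{-\gamma})$, where $D=F(0)=O(n\log n\log k)$. Tuning $\gamma$ as in [8] gives regret $\sqrt{2L^*D}+D$.

Hedge over labelings has this guarantee with $D=\Theta(n^2\log k)$. Component Hedge [15] has it with $D=O(n\log k)$, but needs iterative projections. Our update comes within a logarithmic factor of the latter without projecting.

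## 4 Lower Bounds

### 4.1 Comparison with One-Pass Proximal Functions

Let every node of $\tau$ have exactly $k$ labels, and let $\Gamma=\min_S\mathrm{cost}(S)$. On a path with node weights, $\Gamma$ is the cost of an optimal binary search tree.

**Theorem 2** *For every tree $\tau$ and all weights $c\ge0$:*

*(i) The least range of a one-pass function that dominates $\Omega_{\rm KL}$ is exactly $\Gamma\log k$. It is attained by $\phi_S$ for an optimal $S$.*

*(ii) For $\Omega_2$, the least range lies between $(1-1/k)\Gamma$ and $\Gamma\log k$.*

*(iii) For either choice of $\Omega$, the function $-\gamma H_{\rm Bethe}$ dominates $\Omega$ if and only if $\gamma\ge W$. The least range among these multiples is $Wn\log k$.*

*Proof:* We first check that $\phi_S$ is one-pass. Branch in a fixed order with ancestors first, and take $h_\sigma=w_{v(\sigma)}H$. Then $\mathcal H\le H_S$, since conditioning reduces entropy. For any $Q$, the distribution $Q'=\prod_vQ(x_v\mid x_{A_v\setminus v})$ has the same marginal on every $A_v$. Hence $m(Q')=m(Q)$ and $\mathcal H(Q')=H_S(Q)$, so (2) equals $\phi_S$.

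Next,
$$\phi_S(m)-\Omega_{\rm KL}(m)=\min_{m(Q)=m}\ -\sum_ac_aH_Q(X_{A_a}\mid X_a).\tag{8}$$
Conditional entropy is concave in $Q$, so (8) is convex in $m$. The range of $\phi_S$ is at most $\mathrm{cost}(S)\log k$. This proves the upper bounds in (i) and (ii).

For the lower bounds, let $\phi$ in (2) dominate $\Omega$. Put $\omega=-H$ and $\Delta=\log k$ in case (i). Put $\omega=\|\cdot\|_2^2$ and $\Delta=1-1/k$ in case (ii).

Fix a reached assignment $\sigma$, and let $B_\sigma$ be the connected piece of unassigned nodes that contains $v(\sigma)$. Let $x^{(j)}$ extend $\sigma$ by the label $j$ on $B_\sigma$ and the label $1$ elsewhere, and let $Q_p=\sum_jp_j\delta_{x^{(j)}}$. The marginals $m(Q_p)$ fix all labels outside $B_\sigma$ and force equal labels along the edges inside it. So $Q_p$ is the only distribution with these marginals.

Under $Q_p$, every branching other than the one at $\sigma$ is deterministic. Therefore
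$$\phi(m(Q_p))=-h_\sigma(p)+\text{affine}(p),\qquad \Omega(m(Q_p))=c(B_\sigma)\,\omega(p)+\text{constant}.$$
It follows that $-h_\sigma-c(B_\sigma)\omega$ is convex. Applying Jensen's inequality to the uniform vector $\mathbf u$ and the vertices $\mathbf e_j$ of the simplex gives
$$h_\sigma(\mathbf u)-\frac1k\sum_jh_\sigma(\mathbf e_j)\ge\Delta\,c(B_\sigma).\tag{9}$$

Let $Q_0$ be uniform on all configurations, and let $x\sim Q_0$. We have $\phi(m(\delta_x))=-\mathcal H(\delta_x)$ and $\phi(m(Q_0))\le-\mathcal H(Q_0)$. By (9), the range of $\phi$ is at least
$$\mathcal H(Q_0)-\mathbb E\,\mathcal H(\delta_x)=\sum_\sigma Q_0(\sigma)\Big[h_\sigma(\mathbf u)-\frac1k\sum_jh_\sigma(\mathbf e_j)\Big]\ge\Delta\;\mathbb E\sum_{\sigma\text{ on the branch of }x}c(B_\sigma).$$
For a fixed $x$, the branching rule orders the nodes. Recursively rooting each piece at its earliest node gives a search tree with $B_{v(\sigma)}=B_\sigma$. The inner sum is the cost of this search tree, and so is at least $\Gamma$.

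For (iii), $H_{\rm Bethe}(m)$ is the largest entropy of a distribution with marginals $m$. Thus (8), with every $A_a$ replaced by the whole node set, proves sufficiency. Conversely, mix two distinct constant configurations with probabilities $p$ and $1-p$. On this segment, $-\gamma H_{\rm Bethe}-\Omega$ has second derivative $4\gamma-4W$ at $p=\frac12$, for either $\Omega$. The range of $H_{\rm Bethe}$ is $n\log k$. ■

For unit weights, Lemma 2 gives $\Gamma=O(n\log n)$. On a path every search tree is binary, so $\Gamma\ge\log_2n!$ and the logarithm cannot be removed. Moreover, any search tree can be replaced by one with all $|\partial_v|\le2$ in which no depth more than doubles [1, 2]. Hence $O(nk^3)$ operations suffice to come within a factor of two of the optimum in (i).

### 4.2 Comparison with Sum-Product based Algorithms

Theorem 2(iii) limits one way of analyzing sum-product. We now limit the algorithms themselves.

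A *sum-product call* specifies a temperature and arbitrary finite potentials $\nu$ to add on the nodes and edges of $\tau_0$. An answer is *$b$-accurate* if it is a finite-cost point of $L(\tau_0)$ whose entries are within $2^{-b}$ of the resulting Gibbs marginals. An *averaging method* learns about the costs on $\tau_0$ only through $T$ adaptive, possibly randomized calls. It returns $\hat\mu\in L(G)$ whose restriction to $\tau_0$ is a convex combination of the answers. This covers the averaged iterates of Bethe-ADMM with any parameters, and those of accelerated or annealed entropic smoothing.

The proof uses the sparsity argument familiar from Frank–Wolfe lower bounds [12]. The new step is that unknown entropies make sum-product reveal only one label of a chosen node per call.

**Theorem 3** *For all integers $T,b\ge1$, there are a distribution over MRFs of size polynomial in $T$ and $b$, and a rule for answering calls, with the following properties. For every averaging method, with probability at least $0.98$, all answers are $b$-accurate and*
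$$\langle\theta,\hat\mu\rangle-\mathrm{LP}\ge\frac R{10\sqrt T}.$$
*On each of these MRFs, Search-Tree ADMM has error at most $4R\sqrt{\log(400T)}/T$, and its passes have the same order of cost as sum-product.*

*Proof:* Let $k=400T$ and $N=k^6b^2$. Let $\xi$ be a $k\times N$ matrix of independent entries, each equal to $0$ with probability $1/k$ and otherwise a uniform sign. The tree $\tau_0$ is a star with center $J\in[k]$ and leaves $Y_i,Y_i'\in\{\pm1\}$ for $i\le N$. Its only costs are hard constraints: if $J=j$ and $\xi_{ji}\ne0$, then $Y_i=\xi_{ji}$ and $Y'_i=-\xi_{ji}$. Each extra edge $(Y_i,Y_i')$ costs $\mathbf 1[Y_i\ne Y'_i]$, so $R=N$.

Rooting the star at $J$ gives $\ell=K=2$ in Corollary 1, which proves the last claim. For the lower bound, the temperature can be absorbed into $\nu$.

**Answering the calls.** Let $Z_j(\nu)$ be the partition function with $J=j$. Start from $I_0=\emptyset$. At call $t$, let $j_t$ be the least maximizer of $Z_j(\nu^t)$ over $j\notin I_{t-1}$, and put $I_t=I_{t-1}\cup\{j_t\}$. Return the Gibbs marginals conditioned on $J\in I_t$.

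We first show that for fixed $\nu$ and $j$, and any half-open interval $\mathcal I$ of length $\log2$,
$$\Pr[\log Z_j(\nu)\in\mathcal I]\le\sqrt{k/(2N)}.\tag{10}$$
Up to a fixed factor, $Z_j=\prod_i\Psi_i(\xi_{ji})$, where $\Psi_i$ is the total weight of the allowed values of $(Y_i,Y_i')$. All four pairs are allowed when $\xi_{ji}=0$, so $\Psi_i(0)\ge2\Psi_i(\epsilon_i)$ for some sign $\epsilon_i$.

Generate row $j$ by marking each index independently with probability $2/k$. Draw a marked entry uniformly from $\{0,\epsilon_i\}$, and an unmarked entry from the residual law. Condition on the $N'$ marked positions and on the unmarked entries. Then $\log Z_j$ is a constant plus a sum of $N'$ independent fair two-valued variables with gaps at least $\log2$. As in Erdős's Littlewood–Offord argument [6], the outcomes that land in $\mathcal I$ form an antichain. By Sperner's theorem, their probability is at most $\binom{N'}{\lfloor N'/2\rfloor}2^{-N'}\le(N'+1)^{-1/2}$. Since $N'$ is binomial, $\mathbb E(N'+1)^{-1}\le k/(2N)$, and Jensen's inequality gives (10).

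To handle adaptivity, fix the method's randomness and a label $j$. Consider the run in which the answering rule is forbidden to select $j$. That run is independent of row $j$. If $j\notin I_t$ in the original run, then by induction both runs have the same first $t$ calls and selections.

Put $b'=b+\lceil\log_2k\rceil$, and consider the event that $j\notin I_t$ and $Z_j(\nu^t)>2^{-b'}Z_{j_t}(\nu^t)$. On this event, $\log Z_j(\nu^t)$ lies in a half-open interval of length $b'\log2$, where both $\nu^t$ and the interval are determined by the modified run. By (10), the probability that this happens for some $j$ and $t$ is at most
$$Tk\,b'\sqrt{\frac k{2N}}\le\frac{2+\log_2k}{400\sqrt{2k}}<0.01 .$$
Otherwise the Gibbs probability of $J\notin I_t$ is at most $k2^{-b'}\le2^{-b}$ at every call, and all answers are $b$-accurate.

**Few labels give a large error.** Write $\hat{\mathbb E}$ for the average over $i\le N$. By Hoeffding's inequality, all empirical mixed moments of the rows of orders two and four are within $1/(4k^2)$ of their means, except with probability $4k^4e^{-k^2/32}<0.01$. Assume this holds. In particular, each row has at most $2N/k$ zeros.

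For a distribution $p$ on $[k]$, put $q_i=\sum_jp_j\xi_{ji}$. For fixed $p$, we have $\mathbb Eq_i^2=(1-1/k)\|p\|_2^2$ and $\mathbb Eq_i^4\le3\|p\|_2^4$. As $\|p\|_1=1$ and $\|p\|_2^2\ge1/k$, the moment estimates give, simultaneously for all $p$,
$$\tfrac12\|p\|_2^2\le\hat{\mathbb E}q^2\le\|p\|_2^2,\qquad\hat{\mathbb E}q^4\le4\|p\|_2^4 .$$
Hölder's inequality, used as in the fourth moment method [3], now gives
$$\hat{\mathbb E}|q|\ge(\hat{\mathbb E}q^2)^{3/2}(\hat{\mathbb E}q^4)^{-1/2}\ge\|p\|_2/6 .$$

Take a finite-cost point of $L(G)$ whose marginal at $J$ is $p$. Its $i$th extra edge costs at least
$$\tfrac12|\mathbb EY_i-\mathbb EY_i'|\ge|q_i|-\sum_jp_j\mathbf 1[\xi_{ji}=0],$$
where the expectations refer to its node marginals. For $\hat\mu$, the marginal $p$ is supported on $I_T$, so $\|p\|_2\ge1/\sqrt T$.

On the other hand, take $p$ uniform, make the unconstrained leaves uniform, and couple each pair maximally. This point costs $\sum_i|q_i|\le N/\sqrt k$. Therefore
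$$\frac{\langle\theta,\hat\mu\rangle-\mathrm{LP}}N\ge\frac1{6\sqrt T}-\frac2k-\frac1{\sqrt k}\ge\frac1{10\sqrt T}.\qquad■$$

## 5 Conclusions

The best one-pass proximal function on a tree is determined by an optimal search tree. Using it in place of the Bethe entropy reduces the loss against the quadratic penalty from a factor of order $n$ to $O(\log n)$. The resulting algorithm has an $O(1/T)$ error bound governed by the edges outside a spanning tree.

On deep trees, a pass costs $k^3$ per node, against $k^2$ for sum-product, and we have not optimized the dependence of the rate on $k$. Theorem 3 uses hard constraints and one node with many labels. Whether a similar separation holds for binary MRFs remains open.
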